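# Limits of Scattering Backpropagation at arbitrarily weak nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scattering Backpropagation estimates the gradient of a nonlinear optical network with an error of order $g$, the strength of the nonlinearity. It needs no model of the nonlinearity and injects light only at the input and output nodes. We prove that this order is optimal among model-free protocols that use steady states of such drives at the current parameters, however many experiments they perform. Under a nondegeneracy condition, every network with a trained detuning at an undriven node has twins with identical steady states for all these drives and gradients that differ at order $g$. If the parameters also have a suitable redundancy in the linear limit, any such learning rule that is linearly stable at an exact solution becomes unstable for a twin. Scattering Backpropagation itself can fail with the plain Kerr nonlinearity. For every connected, fully trained architecture with one complex input, almost every parameter setting is an unstable solution of some training set that it fits exactly, for all sufficiently small $g>0$. Gradient descent converges locally on the same data.

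## I. Introduction

Optical neural networks are most useful if the hardware can supply its own training gradients. Equilibrium Propagation achieves this for systems that minimize an energy [1], and Hamiltonian Echo Backpropagation does so for lossless systems that can be time-reversed [2]. Bösch et al. recently unified such methods through sufficient conditions for exact physical gradients [3]. Driven, lossy Kerr networks are harder, because the light they carry makes their small-signal response nonreciprocal.

For these networks, Dal Cin, Marquardt and Wanjura introduced Scattering Backpropagation (SB) [4]. It uses two experiments and requires light sources only at the input and output nodes. They proved that both the violation of reciprocity and the gradient error are $O(g)$, and they trained simulated networks on XOR and MNIST. Guillamon et al. later obtained the exact gradient with the same kind of access when only one mode is nonlinear [5].

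Two questions remain. Can further experiments with the same sources reduce the error in a general network? And does a sufficiently weak nonlinearity make the error harmless?

In this work, we answer both questions negatively, in the sense made precise in Secs. III and IV. The lower bound holds at each nondegenerate network, so it does not depend on a specially designed architecture. We also give a seven-mode example in which self-Kerr and cross-Kerr interactions respond identically to all waveforms sent into the ports from the dark state, yet give opposite derivatives.

## II. Setup

We use the coupled-mode equations of Ref. [4] for $a\in\mathbb C^N$, written as

$$
\dot a=-i\,[Ha+g\varphi(a)-b],\qquad H=J-i\Gamma . \tag{1}
$$

Here $J$ is real and symmetric, with detunings $\Delta_j=J_{jj}$. The matrix $\Gamma=\mathrm{diag}(\gamma_j)$ contains the positive loss rates, $b=i\sqrt\kappa\,a_{\rm in}$ is the drive, and $g>0$.

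We call $\varphi=\partial\mathcal E/\partial a^*$ *admissible* if $\mathcal E$ is smooth, real, and invariant under $a\mapsto e^{i\psi}a$ and $a\mapsto a^*$. Such a nonlinearity conserves photon number and respects time reversal. Examples are the self-Kerr term $\varphi_j=|a_j|^2a_j$ and cross-Kerr terms. For bounded drives and small $g$, the steady state is unique and globally attracting (Methods A).

An input $x$ sets a drive $b(x)$ on the input nodes. The output is $y=\mathrm{Re}\,a_o$ at a further node $o$, which is the real part of the outgoing field up to a constant. The input and output nodes are the *ports*. The trained parameters $\theta\in\mathbb R^P$ are entries of $J$, and $J_\eta$ denotes the change of $J$ along $\eta\in\mathbb R^P$. We write

$$
G=H^{-1},\qquad u(x)=Gb(x),\qquad w=Ge_o .
$$

Let $L$ be the real-linear derivative of $Ha+g\varphi(a)$ at the steady state. Define the adjoint field $\lambda$ by $\mathrm{Re}(\lambda^{\mathsf T}Lz)=\mathrm{Re}\,z_o$ for all $z$. The true gradient $Y=\nabla_\theta y$ and its SB estimate $V$ are given by

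$$
\eta\cdot Y=-\mathrm{Re}(\lambda^{\mathsf T}J_\eta a),\qquad
\eta\cdot V=-\mathrm{Re}(\hat\lambda^{\mathsf T}J_\eta a). \tag{2}
$$

The $\sigma_y$ version of SB has $\hat\lambda=L^{-1}e_o$, and the $\sigma_x$ version has $\hat\lambda=-iL^{-1}(ie_o)$. We take the error signal to be infinitesimal and all measurements to be noiseless.

For training pairs $(x_i,t_i)$, $i=1,\dots,n$, the loss and the learning rule are

$$
C=\frac12\sum_i\,[y(\theta,x_i)-t_i]^2,\qquad
\dot\theta=-\sum_i\,[y(\theta,x_i)-t_i]\,V_i(\theta). \tag{3}
$$

Here $V_i$ is an estimate of $Y_i=Y(x_i)$, and $V_i=Y_i$ gives gradient descent. Suppose that $\theta_0$ fits the data exactly and that the $V_i$ are continuous there. The linearization at $\theta_0$ is then

$$
\delta\dot\theta=-K\,\delta\theta,\qquad K=\sum_iV_iY_i^{\mathsf T}. \tag{4}
$$

We call $\theta_0$ *linearly stable* if all eigenvalues of $K$ have positive real part, and *unstable* if $K$ has a negative eigenvalue.

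## III. Outline of the obstruction

We grant the experimenter much more information than SB uses. A *port protocol* is given the current $H$, the value of $g$, and the training set. It is also given every steady state, at every node, for every constant drive on the ports. It may process this information in any way.

A port protocol is not given $\varphi$, the transient dynamics, or measurements at other parameter values. The class includes SB, the protocol of Ref. [5], and adaptive combinations of arbitrarily many such experiments.

Let $h$ be a node that is not a port. Since $b_h=0$, every state seen by the protocol satisfies

$$
\rho(a):=\mathrm{Re}\big\{a_h^*\,[H(\theta_0)a+g\varphi(a)]_h\big\}=0 . \tag{5}
$$

An additional energy proportional to $\rho^2$ exerts no force on these states, so the protocol cannot detect it. A change of $\Delta_h$, however, moves the state off the surface $\rho=0$. The additional energy therefore changes the gradient at order $g$.

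This change matters even when $g$ is small. Along a parameter direction that leaves the linear response unchanged, the true gradient is itself only $O(g)$. These are the directions used to adjust the nonlinear part of a task once its linear part has been fitted. Weakening the nonlinearity shrinks the signal together with the error.

## IV. General formulation of the results

### A. A lower bound for all port protocols

Fix an admissible $\varphi$, parameters $\theta_0$, and a non-port node $h$ whose detuning is trained. A *twin* is a network with the same $H(\theta)$ and $g$ and with an admissible energy $\mathcal E+Q$, whose steady states at $\theta_0$ coincide with those of the original for every port drive of any strength. The original counts as its own twin. A port protocol returns the same answer for all twins at $\theta_0$.

We assume that the inputs $x_1,\dots,x_n$ satisfy the following condition.

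**(A)** The norms $\|u(x_i)\|$ are distinct, and $\mathrm{Im}[w_hu_h(x_i)]\neq0$ for every $i$.

Define $q_i\in\mathbb R^P$ by $\eta\cdot q_i=\mathrm{Re}[a_h^*(J_\eta a)_h]$, where $a$ is the steady state for $x_i$. Its $\Delta_h$ component is $|a_h|^2$, which has a positive limit as $g\to0$.

**Theorem 1 (Indistinguishable gradients).** *Assume (A), and fix $d_{\max}\ge1$. For all sufficiently small $g>0$ and every $d\in[-d_{\max},d_{\max}]^n$, there is a twin whose gradients at $\theta_0$ are exactly*

$$
Y_i^{(d)}=Y_i+g\,d_i\,q_i . \tag{6}
$$

*Its added energy $Q$ has compact support, and each derivative of $Q$ is bounded uniformly in $g$ and $d$.*

*Consequently, every port protocol, even a randomized one, estimates $\partial y(x_1)/\partial\Delta_h$ with mean absolute error at least $g|a_h(x_1)|^2$ for one of these twins.*

Because the derivatives of $Q$ are bounded, the twins obey the $O(g)$ quasi-reciprocity and error estimates of Ref. [4]. The two experiments of SB therefore already attain the optimal order.

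### B. Consequences for stability

The next condition says that some parameter direction is redundant in the linear network but disturbs the balance (5).

**(B)** There is an $\eta\in\mathbb R^P$ such that, at $g=0$, $\eta\cdot Y_i=0$ and $\eta\cdot q_i\ne0$ for every $i$.

For example, take a connected coupling graph with one real input, $b(x)=ixe_p$, and samples with distinct nonzero $|x_i|$. If $\Delta_h$ and $\Delta_o$ are among the trained parameters, then (A) and (B) hold for almost every $J$ on that graph (Methods C).

**Theorem 2 (No port protocol is stable for all twins).** *Assume (A) and (B), set $t_i=y(\theta_0,x_i)$, and let $g>0$ be sufficiently small. Consider any rule (3) whose vectors $V_i$ come from a deterministic port protocol and are continuous at $\theta_0$ for each twin.*

*Suppose that $K$ is nonsingular for the original network, as it is whenever $\theta_0$ is linearly stable. Then $\theta_0$ is unstable for one of the twins in Theorem 1, with $d_{\max}$ independent of $g$ and of the rule. For that twin, $\theta_0$ is a nondegenerate minimum of $C$ and is linearly stable under gradient descent.*

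Each $V_i$ may depend on the whole training set, so the theorem also covers preconditioned rules. Nonsingularity of $K$ requires $n\ge P$.

### C. Application to pure Kerr networks

The twins have a nonlinearity tuned to $\theta_0$. For SB itself, no such tuning is needed.

**Theorem 3 (Almost every Kerr network has an unstable training set).** *Fix a connected graph with $N\ge2$ nodes, arbitrary positive loss rates, and the self-Kerr nonlinearity. Train all detunings and all couplings on the graph. Let $b(x)=ixe_p$ with $x\in\mathbb C$ and $p\neq o$, and use either version of SB.*

*For Lebesgue-almost every $\theta_0$, there are an integer $n\le P$, a nonempty open set $\mathcal U\subset\mathbb C^n$, and $g_0>0$ with the following properties. For all $(x_i)\in\mathcal U$ and $0<g<g_0$, with labels $t_i=y(\theta_0,x_i)$:*

1. *The exact solution $\theta_0$ is unstable under SB. It has a neighborhood that almost every SB trajectory starting there leaves.*
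2. *Gradient descent drives the loss to zero exponentially from every point sufficiently close to $\theta_0$.*

The set $\mathcal U$ does not depend on $g$. If the $n$ inputs are drawn from an everywhere positive density, the probability of instability therefore stays bounded away from zero as $g\to0$.

The cause is a spurious harmonic. Under $x\mapsto e^{i\psi}x$, the true gradient contains only $e^{\pm i\psi}$, whereas the SB estimate also contains $e^{\pm3i\psi}$.

### D. Connection to earlier work

SB is related to Equilibrium Propagation for vector fields [6]. Scurria et al. showed that the latter ascends the loss when the Jacobian is purely antisymmetric, and they corrected it by modifying the dynamics [7]. Sufficiently strong non-gradient terms are also known to destabilize teacher–student learning [8]. In our results the nonreciprocity is arbitrarily small.

Lower bounds for transpose-free linear algebra count queries in arbitrary directions [9], where sufficiently many queries determine the matrix. Theorem 1 holds for unlimited queries of any amplitude through the ports. It complements the sufficient conditions for exactness in Ref. [3].

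The proofs use several established ideas:

- Adding the square of a constraint leaves solutions on the constraint unchanged, as in augmented Lagrangian methods [10].
- The sign of a steady-state gain determinant obstructs stability in integral control [11].
- Spaces of lowest-order Taylor terms were developed by de Boor and Ron [12].
- The example in Sec. V A uses a self-orthogonal chiral mode of the kind found at exceptional points [13].

## V. Case studies

### A. Self-Kerr versus cross-Kerr

The ambiguity already occurs between the two types of nonlinearity simulated in Ref. [4]. In this example it also survives time-resolved measurements.

**Proposition 4.** *For $0<g<1/3$, there are two seven-mode networks with the same $H$ and with two nonlinear modes, numbered 1 and 2. One has a self-Kerr and the other a cross-Kerr interaction. At the coupling value $J_{12}=0$:*

1. *Starting from $a=0$, the networks have identical fields at all nodes and times, for every time-dependent drive on the ports.*
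2. *For a fixed real input, they share a linearly stable steady state at which $\partial y/\partial J_{12}$ equals $+8g/45$ and $-8g/45$, respectively.*

*The $\sigma_y$ version of SB returns $+8g/45$ for both.*

For the cross-Kerr network, SB thus returns exactly the negative of the true derivative. No experiment of the kind in item 1 can determine the sign.

Two nonlinear modes is the smallest number for which this can happen. With a symmetric linear part and an intensity-dependent nonlinearity at one known mode, the protocol of Ref. [5] gives the exact gradient in the weak-probe limit.

### B. Training a small network

Real inputs also suffice for an instability in a fully trained self-Kerr network.

**Proposition 5.** *Take two self-Kerr modes with $\gamma_1=\gamma_2=1$, input node 1 and output node 2. Train $(\Delta_1,\Delta_2,J_{12})$ on two distinct positive inputs labelled by $\theta_0=(0,0,1/2)$. For some $c>0$, the matrix $K$ has an eigenvalue $cg^2+O(g^3)$ under gradient descent and an eigenvalue $-cg^2+O(g^3)$ under the $\sigma_x$ version of SB.*

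To leading order, SB moves away from this solution at the rate at which gradient descent learns the nonlinear part of the task.

## VI. Experimental requirements

Under (A), a model-free method with error $o(g)$ needs information beyond that of a port protocol. More steady-state measurements at the same parameters, stronger drives, and exact knowledge of $H$ do not suffice.

Possible additional resources are injection at internal nodes, as in the $2N$-experiment procedure of Ref. [4], and comparison of different parameter settings. Prior knowledge of the nonlinearity can also remove the ambiguity. Proposition 4 shows that time-dependent port drives alone do not always do so.

## VII. Conclusion

The $O(g)$ error of Scattering Backpropagation is optimal among port protocols, and making $g$ small does not guarantee local convergence.

These results are compatible with the successful simulations in Ref. [4]. The instabilities are local, and their rates in Theorems 2 and 3 may be very small. Theorem 3 uses complex inputs and training sets with at most $P$ samples. We have not determined how often instability occurs for large natural datasets.

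## VIII. Methods

### A. Steady states and gradient formulas

Phase invariance of the energy gives $\mathrm{Im}(a^\dagger\varphi)=0$. Hence

$$
\tfrac12\tfrac{d}{dt}\|a\|^2\le-\gamma_{\min}\|a\|^2+\|b\|\|a\| .
$$

For bounded drives, all trajectories enter a fixed ball and remain there. For small $g$, the Lipschitz constant of $g\varphi$ on this ball is below $\gamma_{\min}$. The flow is then a contraction, with a unique and linearly stable steady state.

Differentiating the steady-state equation along $\eta$ gives $L\,\delta a=-J_\eta a$. This yields the first formula in (2).

The $\sigma_y$ error signal of Ref. [4], of strength $\beta$, changes the drive by $\beta(y-t)e_o/2$. Its estimate of $\eta\cdot\nabla C$ is $-2\,\mathrm{Re}(\delta a^{\mathsf T}J_\eta a)/\beta$. The $\sigma_x$ version multiplies the error signal by $i$ and replaces $\mathrm{Re}$ by $\mathrm{Im}$. Letting $\beta\to0$ gives the second formula in (2).

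For the self-Kerr nonlinearity, with products of vectors taken componentwise,

$$
\begin{aligned}
H\lambda+2g|a|^2\lambda+g\,a^{*2}\lambda^*&=e_o,\\
H\hat\lambda+2g|a|^2\hat\lambda+s\,g\,a^{2}\hat\lambda^*&=e_o .
\end{aligned} \tag{7}
$$

Here $s=1$ for $\sigma_y$ and $s=-1$ for $\sigma_x$.

### B. Construction of the twins

*Proof of Theorem 1.* Choose smooth functions $B_i$ with disjoint compact supports, each equal to 1 near $\|u(x_i)\|^2$. For bounded constants $\chi_i$ to be determined, set

$$
Q(a)=\tfrac12\,\chi(\|a\|^2)\,\rho(a)^2,\qquad \chi=\sum_i\chi_iB_i .
$$

The function $\rho$ is defined by (5) with $\theta_0$ held fixed. The loss rate drops out of it:

$$
\rho=\sum_kJ_{hk}(\theta_0)\,\mathrm{Re}(a_h^*a_k)+g\,\mathrm{Re}\Big(a_h^*\frac{\partial\mathcal E}{\partial a_h^*}\Big).
$$

Both terms are invariant under global phase rotation and conjugation. Thus $\mathcal E+Q$ is admissible, and $Q$ has the stated support and derivative bounds.

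*The steady states coincide.* Put $\nu=\partial\rho/\partial a^*$. Then

$$
\frac{\partial Q}{\partial a^*}=\rho\,\big(\chi\nu+\tfrac12\chi'\rho\,a\big). \tag{8}
$$

A port-driven steady state of the original network has $\rho=0$, so it is also a steady state of the modified network.

Conversely, take a port-driven steady state of the modified network. Multiply its $h$-th equation by $a_h^*$ and take the real part. This gives

$$
\rho\,(1+gm)=0,\qquad m=\chi\,\mathrm{Re}(a_h^*\nu_h)+\tfrac12\chi'\rho\,|a_h|^2 .
$$

The function $m$ is bounded on all of $\mathbb C^N$, uniformly for $g\le1$. For small $g$ we obtain $\rho=0$, and by (8) the state solves the original equation. The modified network is therefore a twin.

*The gradients differ.* Consider the steady state for $x_i$. For small $g$, we have $\chi=\chi_i$ there. By (8), the response of the twin to a parameter change $\eta$ solves

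$$
L\,\delta a+g\chi_i\,\nu\,\delta\rho=-J_\eta a, \tag{9}
$$

where $\delta\rho$ is the derivative of $\rho$ along $\delta a$. Since $[Ha+g\varphi(a)]_h=0$, definition (5) gives $\delta\rho=\mathrm{Re}[a_h^*(L\,\delta a)_h]$. Substituting (9) and writing $m_i=\mathrm{Re}(a_h^*\nu_h)$, we find

$$
\delta\rho=-\frac{\eta\cdot q_i}{1+g\chi_im_i}.
$$

The output changes by $\mathrm{Re}(\lambda^{\mathsf T}L\,\delta a)$. The gradient of the twin is therefore

$$
Y_i+\frac{g\chi_i\,\omega_i}{1+g\chi_im_i}\,q_i,\qquad \omega_i=\mathrm{Re}(\lambda^{\mathsf T}\nu). \tag{10}
$$

At $g=0$ we have $\lambda=w$ and $\nu=\tfrac12u_hH^*e_h$. Using $H^*=H+2i\Gamma$ and $w^{\mathsf T}He_h=(e_o)_h=0$ gives

$$
\omega_i\big|_{g=0}=-\gamma_h\,\mathrm{Im}[w_hu_h(x_i)]\ne0 .
$$

We may thus choose $\chi_i=d_i/(\omega_i-gd_im_i)$, which is uniformly bounded for small $g$. With this choice, (10) becomes (6).

Finally, take two twins with $d_1=1$ and $d_1=-1$. Their derivatives with respect to $\Delta_h$ differ by $2g|a_h(x_1)|^2$. The answer of a port protocol has the same distribution for both, so the triangle inequality gives the error bound. ∎

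### C. Instability for arbitrary port protocols

*Proof of Theorem 2.* At $\theta_0$, the labels and the vectors $V_i$ are the same for all twins. The twin $d$ has

$$
K(d)=\sum_iV_i\,(Y_i+gd_iq_i)^{\mathsf T}.
$$

Each $d_i$ multiplies a matrix of rank at most one. Hence $\det K(d)$ is affine in each $d_i$ separately.

With $\eta$ from (B), define

$$
\bar d_i=-\frac{\eta\cdot Y_i}{g\;\eta\cdot q_i}.
$$

These numbers remain bounded as $g\to0$, because $\eta\cdot Y_i=O(g)$ and $\eta\cdot q_i$ has a nonzero limit. They do not depend on the rule. By construction $K(\bar d)\eta=0$, so $\det K(\bar d)=0$.

Averaging over one coordinate at a time now gives

$$
2^{-n}\sum_{\epsilon\in\{0,2\}^n}\det K(\epsilon_1\bar d_1,\dots,\epsilon_n\bar d_n)=\det K(\bar d)=0 .
$$

The term $\epsilon=0$ belongs to the original network and is nonzero. Some term is therefore negative. A real matrix with negative determinant has a negative eigenvalue, which proves instability for the corresponding twin.

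For that twin $K(d)$ is nonsingular, so the vectors $Y_i^{(d)}$ span $\mathbb R^P$. The Hessian of its loss at $\theta_0$, namely $\sum_iY_i^{(d)}Y_i^{(d)\mathsf T}$, is positive definite. ∎

*The hypotheses for one real input.* Let $u=u(1)$, so that $w_hu_h=iG_{oh}G_{hp}$. On a connected graph, no entry of $G$ vanishes identically as a function of $J$. By the Schur complement formula, $w_hu_h$ depends on $\Delta_h$ as a constant times $(\Delta_h-\zeta)^{-2}$. The number $\zeta$ is not real, since $H$ is invertible for every real $\Delta_h$.

The analytic function $\mathrm{Im}(w_hu_h)$ is thus not identically zero, so it is nonzero for almost every $J$. This gives (A). The same argument applies to $\mathrm{Re}(w_ou_o)$. Condition (B) then holds with

$$
\eta=e_{\Delta_h}-\frac{\mathrm{Re}(w_hu_h)}{\mathrm{Re}(w_ou_o)}\,e_{\Delta_o},
$$

for which $\eta\cdot q_i=x_i^2|u_h|^2$ at $g=0$.

### D. The third harmonic

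*Proof of Theorem 3.* Rescaling the field gives $Y_g(x)=g^{-1/2}Y_{g=1}(\sqrt g\,x)$, and likewise for $V$. We may therefore set $g=1$ and shrink the inputs instead. Both $Y$ and $V$ are real-analytic near $x=0$. Write $u=iGe_p$ and $T=u_o=iw_p$.

*Step 1: expansion.* By phase invariance, the steady state is $x$ times an analytic function of $|x|^2$. Consequently

$$
Y(x)=\mathrm{Re}\big[x\,(A_0+|x|^2A_1+|x|^4A_2+\cdots)\big], \tag{11}
$$

with

$$
A_0=\nabla_\theta T,\qquad A_1=-\nabla_\theta\sum_jw_j|u_j|^2u_j .
$$

Equation (7) gives $\hat\lambda=w-G(2|x|^2|u|^2w+sx^2u^2w^*)+O(|x|^4)$. Insert this in (2) and use $\eta\cdot\nabla_\theta u=-GJ_\eta u$. For some vector $\hat A_1$,

$$
V(x)=\mathrm{Re}\big[xA_0+x|x|^2\hat A_1+x^3D\big]+O(|x|^5),\qquad
D=-s\sum_ju_j^2w_j^*\,\nabla_\theta u_j . \tag{12}
$$

*Step 2: nondegeneracy.* We claim that, for almost every $\theta_0$, the vectors $\mathrm{Re}A_0$ and $\mathrm{Im}A_0$ are independent and

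$$
A_1^{\mathsf T}\Pi D\ne0. \tag{13}
$$

Here $\Pi$ is the real orthogonal projector onto the complement of their span.

Together, these conditions say that the $3\times3$ matrix of bilinear products between $(\mathrm{Re}A_0,\mathrm{Im}A_0,A_1)$ and $(\mathrm{Re}A_0,\mathrm{Im}A_0,D)$ is nonsingular. Its determinant is real-analytic on $\mathbb R^P$. It suffices to find one point where it is nonzero.

Choose a shortest path from $p$ to $o$ and number its nodes $1,\dots,\ell$, where $\ell\ge2$. Set its couplings to $\varepsilon$, and set all other couplings and all detunings to zero. The fields $u$ and $w$ vanish off the path, and a shortest path has no chords. Hence $A_0$, $A_1$ and $D$ have nonzero components only for the detunings and couplings of the path.

On the path, $T$ is a constant times the product of the couplings divided by $\det H$. Thus $\varepsilon^{1-\ell}T$ has a nonzero limit as $\varepsilon\to0$. The coupling components of $\nabla_\theta T/T$ are $1/\varepsilon+O(\varepsilon)$, and its detuning components are $-i/\gamma_j+O(\varepsilon^2)$.

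The span of $\mathrm{Re}A_0$ and $\mathrm{Im}A_0$ is therefore a plane. Listing detunings first, it converges to the span of

$$
(0,\dots,0;\,1,\dots,1)\quad\text{and}\quad(\gamma_1^{-1},\dots,\gamma_\ell^{-1};\,0,\dots,0).
$$

Since $\ell\ge2$, the limiting projector $\Pi_0$ satisfies $\Pi_0e_{\Delta_1}\ne0$.

As functions of the path couplings, $u_j$ and $w_j$ vanish to orders $j-1$ and $\ell-j$. The terms with $j\ge2$ in $A_1$ and $D$ are therefore $O(\varepsilon^{\ell+2j-4})=O(\varepsilon^\ell)$. For $j=1$, we use $w_1=-iT$ and $\Pi\nabla_\theta T=0$ to get

$$
\begin{aligned}
\Pi A_1&=-w_1\,\Pi\nabla_\theta(|u_1|^2u_1)+O(\varepsilon^\ell),\\
\Pi D&=-s\,u_1^2w_1^*\,\Pi\nabla_\theta u_1+O(\varepsilon^\ell).
\end{aligned}
$$

Up to terms quadratic in the couplings, $u_1=i/(\Delta_1-i\gamma_1)$. Both gradients on the right thus converge to nonzero multiples of $e_{\Delta_1}$. It follows that $\varepsilon^{2-2\ell}A_1^{\mathsf T}\Pi D$ converges to a nonzero multiple of $\|\Pi_0e_{\Delta_1}\|^2$. This proves the claim.

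*Step 3: reduction to polynomials.* Fix such a $\theta_0$. Let $n\le P$ be the rank of the kernel $k(x,x')=Y(x)\cdot V(x')$ on a small disk. The function spaces

$$
\mathcal F=\{\eta\cdot Y:\eta\in\mathrm{span}\,V\},\qquad
\hat{\mathcal F}=\{\eta\cdot V:\eta\in\mathrm{span}\,Y\}
$$

both have dimension $n$. For any bases $f$ and $\hat f$ of them, $k(x,x')=f(x)^{\mathsf T}M\hat f(x')$ with $M$ invertible.

Let $\mathcal F_\downarrow$ and $\hat{\mathcal F}_\downarrow$ be the spans of the lowest-order homogeneous Taylor terms of their elements. Gaussian elimination, degree by degree, gives bases $f,\hat f$ whose lowest-order terms $f_\downarrow,\hat f_\downarrow$ are bases of these polynomial spaces. Define

$$
F=\det[f_{j\downarrow}(x_i)],\qquad \hat F=\det[\hat f_{j\downarrow}(x_i)].
$$

For some integer $\mu$, as $t\downarrow0$,

$$
\det[k(tx_i,tx_j)]=t^\mu\big(F\hat F\det M+O(t)\big), \tag{14}
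$$

uniformly on bounded sets of inputs.

By (11) and (12), $\mathrm{span}\,Y$ contains the real and imaginary parts of $A_0$ and $A_1$, while $\mathrm{span}\,V$ contains those of $A_0$ and $D$. We obtain four facts.

- Both polynomial spaces contain $\mathrm{Re}\,x$ and $\mathrm{Im}\,x$. To see this, take $\eta$ in the span of $\mathrm{Re}A_0$ and $\mathrm{Im}A_0$.
- Every element of $\mathcal F_\downarrow$ has the form $\mathrm{Re}[x\,\pi(|x|^2)]$ for a complex polynomial $\pi$, by (11).
- The space $\mathcal F_\downarrow$ contains a cubic $\mathrm{Re}(\alpha x|x|^2)$ with $\alpha\ne0$. By (13), one of $\eta=\mathrm{Re}\,\Pi D$ and $\eta=\mathrm{Im}\,\Pi D$ produces it.
- The space $\hat{\mathcal F}_\downarrow$ contains a cubic $\mathrm{Re}(\alpha'x|x|^2+\alpha''x^3)$ with $\alpha''\ne0$. By (13), one of $\eta=\mathrm{Re}\,\Pi A_1$ and $\eta=\mathrm{Im}\,\Pi A_1$ produces it.

In particular, $n\ge3$.

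*Step 4: a change of sign.* Set $x_1=1$, $x_2=i$ and $x_3=\tau e^{i\psi}$. Row operations replace the third evaluation in both determinants by the functional

$$
\Lambda_\tau(f)=f(\tau e^{i\psi})-\tau\cos\psi\,f(1)-\tau\sin\psi\,f(i).
$$

It vanishes on linear functions for every $\tau$. At $\tau=1$ it vanishes on all of $\mathcal F_\downarrow$, so $F=0$ there.

On the first cubic above, $\partial_\tau\Lambda_\tau|_{\tau=1}$ takes the value $2\,\mathrm{Re}(\alpha e^{i\psi})$. On the second, $\Lambda_1$ takes the value $\mathrm{Re}[\alpha''(e^{3i\psi}-e^{-i\psi})]$. Choose $\psi$ so that both values are nonzero.

The evaluations at $1$ and $i$, together with $\partial_\tau\Lambda_\tau|_{\tau=1}$, are then independent on $\mathcal F_\downarrow$. The same two evaluations, together with $\Lambda_1$, are independent on $\hat{\mathcal F}_\downarrow$. Each triple can be completed by point evaluations to a basis of the dual space.

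Hence $\partial_\tau F$ and $\hat F$, taken at $\tau=1$, are nonzero real polynomials in the remaining inputs. Choose these inputs so that neither vanishes. As $\tau$ passes through 1, $F$ changes sign and $\hat F$ does not.

It follows that $F\hat F\det M<0$ on the closure of some bounded nonempty open set $\mathcal U$. Equation (14) with $t=\sqrt g$ gives

$$
\det[Y_i\cdot V_j]<0
$$

on $\mathcal U$ for all sufficiently small $g$.

*Step 5: dynamics.* The matrix $[Y_i\cdot V_j]$ has a negative eigenvalue, and its nonzero eigenvalues are those of $K$. So $\theta_0$ is unstable. By the center-stable manifold theorem [14], all trajectories that remain in a sufficiently small neighborhood of an equilibrium lie on a $C^1$ manifold tangent to its center-stable subspace. Here that manifold has positive codimension and hence measure zero. This proves item 1.

The nonzero determinant also makes the $Y_i$ independent. Near $\theta_0$ we therefore have $\|\nabla C\|^2\ge cC$ for some $c>0$. Under gradient descent this gives $\dot C\le-cC$ and a path length of at most $2\sqrt{C(0)/c}$. Trajectories starting close enough to $\theta_0$ stay in this neighborhood, which proves item 2. ∎

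### E. The seven-mode network

*Proof of Proposition 4.* Use coordinates $(p,o,r,l_1,l_2,1,2)$, with ports $p$ and $o$, and set

$$
H=\begin{pmatrix}
-i&1&0&0&0&0&0\\
1&-i&1&0&0&0&0\\
0&1&-2i&1&i&0&0\\
0&0&1&-2i&0&1&0\\
0&0&i&0&-2i&0&1\\
0&0&0&1&0&-g-i&J_{12}\\
0&0&0&0&1&J_{12}&-g-i
\end{pmatrix}.
$$

In place of $r$ and $l_2$, the physical modes are $(a_r\pm a_{l_2})/\sqrt2$. This real rotation turns their $2\times2$ block into $\mathrm{diag}(-i,-3i)$ and leaves all other couplings real. The network thus has the form (1), with all loss rates at least 1.

Only modes 1 and 2 are nonlinear, with

$$
(\varphi_1,\varphi_2)=(|a_1|^2a_1,\,|a_2|^2a_2)\quad\text{or}\quad(|a_2|^2a_1,\,|a_1|^2a_2).
$$

At $J_{12}=0$, consider the subspace $a_{l_2}=ia_{l_1}$, $a_2=ia_1$. On it, the two nonlinearities agree, and the equations for $l_2$ and $2$ are $i$ times those for $l_1$ and $1$. The subspace contains the dark state and is invariant under all port drives. This proves item 1.

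For $b=-15ie_p$, substitution verifies the steady state

$$
a=(9,\,-6i,\,-3,\,i,\,-1,\,1,\,i).
$$

The derivative of either $g\varphi$ has norm at most $3g<1$ there, so the state is linearly stable.

Differentiate with respect to $J_{12}$, and put $A=\delta a_1+i\delta a_2$ and $B=\delta a_{l_1}+i\delta a_{l_2}$. We have $\delta(\varphi_1+i\varphi_2)=A\pm2\,\mathrm{Re}A$, with the upper sign for self-Kerr. Combining the rows $(1,2)$, the rows $(l_1,l_2)$, and the rows $(p,o,r)$ gives, respectively,

$$
B-iA\pm2g\,\mathrm{Re}A+2i=0,\qquad A-2iB=0,\qquad 5\,\delta a_o+B=0 .
$$

The solution is $A=\frac43\mp\frac{16}{9}ig$ and $\delta a_o=iA/10$. Hence $\mathrm{Re}\,\delta a_o=\pm8g/45$, which is item 2.

Finally, $a_1^2$ and $a_2^2$ are real. Equation (7), with the nonlinear terms restricted to these two modes, shows that the $\sigma_y$ rule is exact for the self-Kerr network. The response to the error signal lies in the invariant subspace, so the rule returns the same value for the cross-Kerr network. ∎

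### F. The two-mode network

*Proof of Proposition 5.* For real $x$, expand

$$
Y=xY^{[1]}+gx^3Y^{[3]}+O(g^2),\qquad V=xY^{[1]}+gx^3V^{[3]}+O(g^2).
$$

Write $v=J_{12}$ and $R=1+v^2$. At zero detuning,

$$
u=\frac{(-1,\,iv)}{R},\qquad w=\frac{(v,\,i)}{R},\qquad Y^{[1]}=\frac{v}{R^2}(1,1,0).
$$

The coefficient of $gx^3$ in $y$ is $-\mathrm{Re}\sum_jw_j|u_j|^2u_j$. Reversing both detunings maps $u$ and $w$ to $Zu^*$ and $Zw^*$, with $Z=\mathrm{diag}(1,-1)$. This coefficient is therefore even in $(\Delta_1,\Delta_2)$. It equals $v/R^3$ at zero detuning, so

$$
Y^{[3]}=(0,\,0,\,1-5v^2)/R^4 .
$$

Since each $u_j^2$ is real, (7) with $s=-1$ gives

$$
V^{[3]}-Y^{[3]}=2\sum_ju_j^2\,\mathrm{Re}(w_j^*\nabla_\theta u_j)=(0,\,0,\,2v^2)/R^4 .
$$

At $v=1/2$, this means $V^{[3]}=-Y^{[3]}\ne0$. Both vectors are orthogonal to $Y^{[1]}$. The $2\times2$ matrix $[Y_i\cdot V_j]$ therefore has determinant

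$$
-g^2(x_1x_2^3-x_2x_1^3)^2\,\|Y^{[1]}\|^2\|Y^{[3]}\|^2+O(g^3)
$$

and trace $(x_1^2+x_2^2)\|Y^{[1]}\|^2+O(g)$. For gradient descent, the leading term of the determinant changes sign and that of the trace is unchanged. The small eigenvalue equals the determinant divided by the trace, up to $O(g^4)$, which proves the claim. ∎

## References

[1] B. Scellier and Y. Bengio, Front. Comput. Neurosci. **11**, 24 (2017).

[2] V. López-Pastor and F. Marquardt, Phys. Rev. X **13**, 031020 (2023).

[3] C. Bösch, Y. Gediz, C. C. Wanjura, and H. E. Türeci, *Unifying Physical Backpropagation*, arXiv:2608.11585 (2026).

[4] N. Dal Cin, F. Marquardt, and C. C. Wanjura, *Training nonlinear optical neural networks with Scattering Backpropagation*, arXiv:2508.11750 (2025).

[5] J. Guillamon, W. Tuxbury, C.-Z. Wang, O. Miller, Z. Lin, and T. Kottos, arXiv:2608.13503 (2026).

[6] B. Scellier, A. Goyal, J. Binas, T. Mesnard, and Y. Bengio, *Generalization of Equilibrium Propagation to Vector Field Dynamics*, arXiv:1808.04873 (2018).

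[7] A. E. Scurria, D. Vanden Abeele, B. M. Mognetti, and S. Massar, *Equilibrium Propagation for Non-Conservative Systems*, arXiv:2602.03670 (2026).

[8] *Curl Descent: Non-Gradient Learning Dynamics with Sign-Diverse Plasticity*, arXiv:2510.02765 (2025).

[9] D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335 (2026); M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842 (2026).

[10] M. R. Hestenes, J. Optim. Theory Appl. **4**, 303 (1969).

[11] M. Morari, IEEE Trans. Autom. Control **30**, 574 (1985).

[12] C. de Boor and A. Ron, Constr. Approx. **6**, 287 (1990).

[13] B. Peng et al., Proc. Natl. Acad. Sci. USA **113**, 6845 (2016).

[14] M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987), Theorem III.7.
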